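# A short convergence proof for the Kulkarni–Borkar random subspace Newton scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kulkarni and Borkar minimize a convex functional on a Hilbert space by truncating it to $N$ coordinates and running a two time-scale Newton scheme in random subspaces of dimension $k<N$. They outline an argument that the iterates approach a neighbourhood of the $N$-dimensional minimizer. We give a short, complete proof that the iterates converge almost surely to that minimizer. We keep their conditions on smoothness, stepsizes, gain and noise. We also assume a positive definite Hessian on the constraint set and two boundary conditions, and show that all three follow from their transversality conditions. The proof sums a single inequality over the periods between changes of subspace. It needs no limiting differential equation, low rank approximation theorem or hitting time estimate.

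*Key words:* Stochastic approximation, two time scales, Newton method, random projection, Hilbert spaces.

## 1 Introduction

Let $\xi$ be a random variable with values in a bounded open set $B\subset\Re$, and let $\mathscr H$ be the space of functions that are square integrable for the law of $\xi$. Fix an orthonormal basis $\{\varphi_i\}$ of $\mathscr H$. The goal is to minimize
$$J(f)=\mathbb E[h(f(\xi),\xi)]$$
over $\mathscr H$, where $h\ge0$ is measurable. Put $\varphi=(\varphi_1,\dots,\varphi_N)^T$ and, for $x\in\Re^N$,
$$\widehat h(x,\xi)=h(x\cdot\varphi(\xi),\xi),\qquad V(x)=\mathbb E[\widehat h(x,\xi)].$$

**Assumption 1.1** *The function $h$ is strictly convex and $C^2$ in its first argument. The function $V$ is $C^2$, and its gradient $g$ and Hessian $H$ are obtained by differentiating under the expectation.*

The second sentence is used tacitly by Kulkarni and Borkar [8]. Their main result concerns an algorithm that seeks the minimizer $x^*$ of $V$ from samples of $\xi$. It says that the fast iterate $y_n$ tracks a Newton direction in a random subspace, and that the slow iterate $x_n$ converges to within a distance $\eta$ of $x^*$ [8, Theorem 5 and Section 5.3]. Here $\eta$ is the error bound of a low rank approximation.

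Theorem 2 below proves this result with $\eta$ replaced by zero. Besides Assumption 1.1 and the parameter choices of [8], it requires bounded noise variance, a positive definite Hessian on the constraint set, and two boundary conditions. Proposition 5.1 derives the last three requirements from the transversality assumed in [8].

The simplification comes from asking less of the random subspace. It need not approximately contain the Newton step. It only has to capture, on average, a fixed fraction of the gradient. Every error is then either summable or a vanishing fraction of the quantity being estimated, and the decreases of $V$ telescope.

Section 2 reviews earlier work, Section 3 states the algorithm, and Section 4 treats the truncation to $N$ coordinates. Section 5 proves convergence and Section 6 concludes.

## 2 Background

### 2.1 Two time-scale stochastic approximation

Borkar [2], [3] analyzes coupled iterations through two differential equations, one for each time scale. The argument of [8] builds on this theory in three stages:

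1. Results of Vempala [11] and of Barman and Borkar [1] place the subspace step near the full Newton step.
2. Gronwall's inequality keeps the iterates near the Newton flow.
3. A hitting time result [6] and a trapping argument adapted from [3] give convergence.

The analysis of the slow iteration is presented there in outline only. We know of no other proof for this scheme.

Recent general theorems include the martingale analysis of Vidyasagar [12] and the analysis of projected schemes by Singh, Borkar and Moulines [10]. As in [2], the fast equilibrium in these works is a fixed Lipschitz function of the slow variable. Here it jumps at each change of subspace, so they do not apply directly.

We use two known devices. One is to compare the fast iterate with a noise-free copy, as in [10, Section 6.1]; see [4] for related auxiliary sequences. The other is the supermartingale argument of Robbins and Siegmund [9].

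### 2.2 Random subspace Newton methods

Gower, Kovalev, Lieder and Richtárik [5] prove convergence of subspace Newton steps computed from exact derivatives. Their key condition is nondegeneracy of an expected projection, and we borrow that idea. It remains to verify such a condition for the sampler of [8], and to allow for a Newton direction that is learned from noisy data while $x_n$ moves.

## 3 The stochastic approximation algorithm

Fix $1\le k<N$. Throughout, $\Pi$ denotes an orthogonal projection of rank $k$ on $\Re^N$, and $|\cdot|$ denotes the Euclidean norm or the corresponding operator norm.

### 3.1 Random projection

Let $R$ be a $k\times N$ matrix whose rows form a uniformly distributed orthonormal frame. Given a symmetric matrix $A$, Algorithm 1 of [8] projects onto the span of the $k$ right singular vectors of $RA$, that is, onto the range of $AR^T$. The matrix used is $A=I-\rho\nabla^2\widehat h(x,\xi)$, with a gain $\rho>0$. Note that $\nabla^2\widehat h=h''\varphi\varphi^T$.

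**Lemma 3.1** *Let $A=I-s\,\varphi(\xi)\varphi(\xi)^T$, where $s$ is a random scalar such that $|A|\le1$. Let $R$ be independent of $(s,\xi)$. Then the range of $AR^T$ has dimension $k$ a.s., and the projection $\Pi$ onto it satisfies*
$$\mathbb E|\Pi v|^2\ge\gamma|v|^2\qquad\text{for all }v\in\Re^N,$$
*where $\gamma>0$ depends only on the law of $\varphi(\xi)$.*

**Proof:** The kernel of $A$ has dimension at most one. Since $k<N$, the row space of $R$ a.s. meets it only at $0$, which gives the first claim.

Let $w$ be the first row of $R$, so that $\mathbb E[ww^T]=I/N$. The vector $Aw$ lies in the range of $\Pi$ and has length at most one. Hence $|\Pi v|\ge|v\cdot Aw|=|Av\cdot w|$. As $v-Av$ is a multiple of $\varphi(\xi)$,
$$N\,\mathbb E|\Pi v|^2\ge\mathbb E|Av|^2\ge\mathbb E\big[\operatorname{dist}(v,\Re\varphi(\xi))^2\big].$$
The right side is a quadratic form in $v$. If it vanished at some $v\neq0$, then $\varphi(\xi)$ would a.s. be a multiple of $v$. This is impossible because $\mathbb E[\varphi\varphi^T]=I$ and $N\ge2$. So the form is positive definite. □

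### 3.2 The algorithm

Choose deterministic positive stepsizes with
$$\sum a_n=\sum b_n=\infty,\qquad\sum(a_n^2+b_n^2)<\infty,\qquad a_n/b_n\to0 .$$
Let $\Gamma,\Gamma'$ be the nearest point projections onto nonempty compact convex sets $K,K'\subset\Re^N$. In [8] these sets coincide; we allow them to differ. Let $\xi_n$ and $R_n$ be copies of $\xi$ and $R$, all independent of each other and of the initial values $x_0,y_0,\Pi_0$. Written out, the scheme of [8] is
$$x_{n+1}=\Gamma(x_n+a_ny_n),\tag{1}$$
$$y_{n+1}=\Gamma'\Big((1-b_n)y_n+b_n\Pi_n\big[y_n-\rho\nabla\widehat h(x_n,\xi_n)-\rho\nabla^2\widehat h(x_n,\xi_n)y_n\big]\Big).\tag{2}$$
The gain is chosen as in [8, Theorem 4]: for some constant $\theta<2$,
$$\rho\,|\nabla^2\widehat h(x_n,\xi_n)|\le\theta\quad\text{a.s., for all }n.\tag{3}$$

Fix any $T>0$. The subspace changes at the times
$$n(0)=0,\qquad n(\beta+1)=\min\Big\{n>n(\beta):\sum_{i=n(\beta)}^na_i\ge T\Big\}.$$
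If $n$ is one of these times, $\Pi_{n+1}$ is the projection onto the range of $(I-\rho\nabla^2\widehat h(x_n,\xi_n))R_n^T$. Otherwise $\Pi_{n+1}=\Pi_n$.

## 4 Justification for a finite dimensional approach

This section is independent of the convergence proof. Let $P_N$ be the orthogonal projection of $\mathscr H$ onto the span of $\varphi_1,\dots,\varphi_N$. In [8] the truncation is justified by continuity of $J$, tightness of a prior distribution for the minimizer, and the following classical criterion [8, Theorem 3]. We recall its standard proof by total boundedness; compare [7].

**Theorem 1** *A bounded set $\mathcal A\subset\mathscr H$ is relatively compact if and only if $\sup_{f\in\mathcal A}\|f-P_Nf\|\to0$ as $N\to\infty$.*

**Proof:** If $\mathcal A$ has a finite $\epsilon$-net $\{f_j\}$, the supremum is at most $\epsilon+\max_j\|f_j-P_Nf_j\|$, which tends to $\epsilon$. Conversely, if the supremum is below $\epsilon$, a finite $\epsilon$-net of the bounded finite dimensional set $P_N\mathcal A$ is a $2\epsilon$-net of $\mathcal A$. □

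The conclusion drawn from this in [8] can be reached without compactness.

**Proposition 4.1** *Suppose $J$ is finite and continuous on $\mathscr H$, and let $\mathbb P$ be a Borel probability measure on $\mathscr H$. Given $\epsilon,\delta>0$, for all large $N$ there is a set $E$ with $\mathbb P(E)>1-\delta$ such that any minimizer $f^*$ of $J$ lying in $E$ satisfies*
$$\|f^*-P_Nf^*\|<\epsilon,\qquad J(f^*)\le\inf V<J(f^*)+\epsilon .$$

**Proof:** The quantity $\|f-P_Nf\|+|J(P_Nf)-J(f)|$ tends to zero for every $f$, and hence in $\mathbb P$-probability. Let $E$ be the set where it is below $\epsilon$, and use $J(f^*)\le\inf V\le J(P_Nf^*)$. □

## 5 Convergence analysis

### 5.1 Preliminaries

Let $\mathscr F_n$ be generated by the initial values and by $(\xi_i,R_i)$ for $i<n$. Define
$$F(\Pi,x,y)=\Pi\big[y-\rho g(x)-\rho H(x)y\big].$$
The term $\Pi_n[\cdots]$ in (2) equals $F(\Pi_n,x_n,y_n)+M_{n+1}$, where $\mathbb E[M_{n+1}|\mathscr F_n]=0$. The following is Assumption 5.1 of [8].

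**Assumption 5.1** *There is a constant $\sigma$ such that $\mathbb E[|M_{n+1}|^2\,|\,\mathscr F_n]\le\sigma^2$ a.s. for all $n$.*

A vector $d$ is a fixed point of $F(\Pi,x,\cdot)$ exactly when
$$\Pi d=d,\qquad\Pi\big(g(x)+H(x)d\big)=0.\tag{4}$$
If $H(x)$ is positive definite, (4) has a unique solution $d(\Pi,x)$. This is the subspace Newton direction, written $y^{n*}(\Pi,x)$ in [8].

**Assumption 5.2**

*(i) $H(x)$ is positive definite for all $x\in K$.*

*(ii) $d(\Pi,x)\in K'$ for all $\Pi$ and all $x\in K$.*

*(iii) $V(\Gamma u)\le V(u)$ for all $u\in\Re^N$.*

For example, given (i), the other two conditions hold if $K$ is a sublevel set of $V$ and $K'$ is a large ball about the origin. By (iii), a minimizer $x^*$ of $V$ over $K$ minimizes $V$ over $\Re^N$. It is unique by strict convexity.

**Theorem 2** *Under Assumptions 1.1, 5.1 and 5.2, the scheme of Section 3.2, with $1\le k<N$ and gain satisfying (3), has*
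$$x_n\to x^*,\qquad y_n\to0,\qquad y_n-d(\Pi_n,x_n)\to0\qquad\text{a.s.}$$

Before the proof we check that Assumption 5.2 asks no more than [8] does. There, both limiting vector fields are assumed to point inwards at the boundary, with $\Pi$ as a free parameter [8, Section 5.1 and footnote 6]. These are conditions (a) and (b) below.

**Proposition 5.1** *Assumption 5.2 holds if, for all $\Pi$ and all $x\in K$:*

*(a) $\nu\cdot(F(\Pi,x,y)-y)<0$ whenever $\nu\ne0$ is an outward normal to $K'$ at a point $y$;*

*(b) $\nu\cdot d(\Pi,x)\le0$ whenever $\nu$ is an outward normal to $K$ at $x$.*

*Condition (a) alone gives (i) and (ii), so $d$ is well defined in (b).*

**Proof:** By Brouwer's theorem, $\Gamma'F(\Pi,x,\cdot)$ has a fixed point $y\in K'$. Then $F(\Pi,x,y)-y$ is an outward normal at $y$, so it vanishes by (a). Thus (4) has a solution $y\in K'$.

Suppose $H(x)v=0$ with $v\ne0$, and take $\Pi$ with $\Pi v=v$. Then the whole line $y+\Re v$ solves (4). This line meets the boundary of $K'$, contradicting (a). Since $V$ is convex, (i) follows, and so does (ii).

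For (iii), let $u\notin K$, $x=\Gamma u$ and $\nu=u-x$. Put $t=-g(x)\cdot\nu/(\nu\cdot H(x)\nu)$, so that $g(x)+tH(x)\nu$ is orthogonal to $\nu$. Since $k<N$, some $\Pi$ fixes $\nu$ and annihilates $g(x)+tH(x)\nu$. For this $\Pi$ we have $d(\Pi,x)=t\nu$, so (b) gives $t\le0$. Hence $V(u)\ge V(x)+g(x)\cdot\nu\ge V(x)$. □

We now set up the proof of Theorem 2. Choose $\lambda,L>0$ with $\lambda I\preceq H\preceq LI$ on $K$. By (4), for $x\in K$, $g=g(x)$ and $d=d(\Pi,x)$,
$$g\cdot d\le-\lambda|d|^2,\qquad|d|\le|g|/\lambda,\qquad|\Pi g|\le L|d|.\tag{5}$$

Write $g_n=g(x_n)$ and $t_n=\sum_{i<n}a_i$. *Epoch $\beta$* consists of the times $p\le n<q$, where $p=n(\beta)+1$ and $q=n(\beta+1)+1$. Throughout an epoch $\Pi_n=\Pi_p$, and $t_q-t_p\to T$ as $\beta\to\infty$. We discard finitely many epochs so that, from some time $n_0$ on,
$$a_n\le b_n\le1,\qquad T/2\le t_q-t_p\le2T .$$
The letter $C$ denotes deterministic constants that do not depend on $n$ or $\beta$.

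### 5.2 Convergence of fast iteration

Taking conditional expectations in (3) shows that the eigenvalues of $\rho H(x_n)$ lie in $[\rho\lambda,\theta]$. So the map
$$G_n(y)=(1-b_n)y+b_nF(\Pi_n,x_n,y)$$
has Lipschitz constant at most $1-\kappa b_n$, where $\kappa=\min(\rho\lambda,2-\theta)\in(0,1]$. The fast iterate and its noise-free copy are given by
$$y_{n+1}=\Gamma'\big(G_n(y_n)+b_nM_{n+1}\big),\qquad z_{n+1}=\Gamma'G_n(z_n),\qquad z_{n_0}=y_{n_0}.$$

**Lemma 5.1** *We have $\sum b_n\mathbb E|y_n-z_n|^2<\infty$, and $y_n-z_n\to0$ a.s.*

**Proof:** Put $e_n=|y_n-z_n|^2$. Since $\Gamma'$ is nonexpansive and $M_{n+1}$ has conditional mean zero,
$$\mathbb E[e_{n+1}|\mathscr F_n]\le(1-\kappa b_n)e_n+\sigma^2b_n^2 .$$
Taking expectations and summing gives the first claim. Moreover $e_n+\sigma^2\sum_{j\ge n}b_j^2$ is a nonnegative supermartingale, so $e_n$ converges a.s. The limit is zero because $\sum b_ne_n<\infty$ a.s. and $\sum b_n=\infty$. □

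Within epoch $\beta$, put $d_n=d(\Pi_p,x_n)$ for $p\le n\le q$, including the endpoint $q$. Define
$$\|u\|_\beta=\Big(\sum_{p\le n<q}a_n|u_n|^2\Big)^{1/2},\qquad m_\beta=|g_p|+|z_p|+\|y\|_\beta .$$
The variables $m_\beta$ are uniformly bounded, and our aim is to show that $\sum\mathbb E m_\beta^2<\infty$. By (1) and the Cauchy–Schwarz inequality, for $p\le j\le n\le q$,
$$|g_n-g_j|\le L\sum_{j\le i<n}a_i|y_i|\le L\sqrt{t_n-t_j}\,\|y\|_\beta .\tag{6}$$
In particular $|g_n|\le Cm_\beta$, and then $|d_n|\le Cm_\beta$ by (5).

The next lemma shows that the tracking error is small *relative to* $m_\beta$.

**Lemma 5.2** *We have $|z_n|\le Cm_\beta$ for $p\le n\le q$. Moreover there are deterministic $\epsilon_\beta\to0$ such that*
$$|z_q-d_q|+\|z-d\|_\beta\le\epsilon_\beta m_\beta .$$

**Proof:** Let $p\le j<n\le q$. Since $d_n=F(\Pi_p,x_n,d_n)$,
$$|F(\Pi_p,x_j,d_n)-d_n|\le\rho|g_j-g_n|+\rho|H(x_j)-H(x_n)|\,|d_n|\le\kappa\,\omega(t_n-t_j)\,m_\beta .$$
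Here $\omega(s)=C(\sqrt s+\omega_H(Cs))$, and $\omega_H$ is the modulus of continuity of $H$ on $K$. We have used (6) and the bound $|x_n-x_j|\le C(t_n-t_j)$, which holds because $K'$ is bounded. The function $\omega$ is nondecreasing and $\omega(0+)=0$.

As $d_n\in K'$, the projection $\Gamma'$ does not increase distances to $d_n$. Therefore
$$|z_{j+1}-d_n|\le(1-\kappa b_j)|z_j-d_n|+\kappa b_j\,\omega(t_n-t_j)\,m_\beta .$$
Let $\delta=\max_{p\le j<q}\sqrt{a_j/b_j}$. Then $b_j\ge a_j/\delta^2$ and $a_j\le\delta$ on the epoch, and $\delta\to0$ as $\beta\to\infty$. Iterating the last inequality from any $i$ with $p\le i\le n$ gives
$$|z_n-d_n|\le e^{-\kappa(t_n-t_i)/\delta^2}|z_i-d_n|+\omega(t_n-t_i)\,m_\beta .\tag{7}$$
Taking $i=p$ proves $|z_n|\le Cm_\beta$.

If $t_n-t_p\ge\delta$, we can instead choose $i$ with $\delta\le t_n-t_i\le2\delta$. Then (7) gives
$$|z_n-d_n|\le\big(Ce^{-\kappa/\delta}+\omega(2\delta)\big)m_\beta ,$$
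and the coefficient tends to zero with $\delta$. This covers $n=q$ for large $\beta$. The remaining indices have total weight $\sum a_n\le2\delta$, so they contribute at most $C\delta m_\beta^2$ to $\|z-d\|_\beta^2$. □

### 5.3 Convergence of slow iteration

**Proof of Theorem 2:** Put $r_\beta=\|y-d\|_\beta$ and $s_\beta=\sum_{p\le n<q}a_n^2$. We show that the decrease of $V$ controls $\|d\|_\beta$, and that $\|d\|_\beta$ controls $m_\beta$ in mean square.

*Descent.* By Assumption 5.2(iii) and Taylor's formula,
$$V(x_{n+1})\le V(x_n+a_ny_n)\le V(x_n)+a_n\,g_n\cdot y_n+Ca_n^2 .$$
By (5), $g_n\cdot y_n\le-\lambda|d_n|^2+|g_n||y_n-d_n|$. Sum over the epoch and use the Cauchy–Schwarz inequality with $\|g\|_\beta\le Cm_\beta$. This gives
$$\lambda\|d\|_\beta^2\le V(x_p)-V(x_q)+Cm_\beta r_\beta+Cs_\beta .\tag{8}$$

*The three terms of $m_\beta$.* First, $\|y\|_\beta\le\|d\|_\beta+r_\beta$.

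Second, the epoch contains an index $n$ with $|d_n|\le\sqrt{2/T}\,\|d\|_\beta$. For this $n$, (5) and (6) give
$$|\Pi_pg_p|\le L|d_n|+|g_p-g_n|\le C(\|d\|_\beta+r_\beta).$$
By (1), $g_p$ is $\mathscr F_{p-1}$-measurable, whereas $\Pi_p$ is drawn using the fresh pair $(\xi_{p-1},R_{p-1})$. By (3), Lemma 3.1 applies conditionally on $\mathscr F_{p-1}$. Hence
$$\gamma\,\mathbb E|g_p|^2\le\mathbb E|\Pi_pg_p|^2\le C\,\mathbb E\big[\|d\|_\beta^2+r_\beta^2\big].$$

Third, $p$ is the endpoint of the preceding epoch. Lemma 5.2 for that epoch and (5) give $|z_p|\le|g_p|/\lambda+\epsilon_{\beta-1}m_{\beta-1}$.

Together these bounds yield
$$\mathbb Em_\beta^2\le C\,\mathbb E\big[\|d\|_\beta^2+r_\beta^2+\epsilon_{\beta-1}^2m_{\beta-1}^2\big].\tag{9}$$

*Summation.* Substitute (8) into (9). Since $r_\beta\le\|y\|_\beta+\|d\|_\beta\le Cm_\beta$, the terms involving $r_\beta$ total at most $Cm_\beta r_\beta$. Lemma 5.2 gives $r_\beta\le\epsilon_\beta m_\beta+\|y-z\|_\beta$. So for large $\beta$, Young's inequality bounds these terms by $\frac14m_\beta^2+C\|y-z\|_\beta^2$. Thus, with a fixed constant $C_1>0$ and for all large $\beta$,
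$$\mathbb Em_\beta^2\le\tfrac14\mathbb Em_\beta^2+\tfrac14\mathbb Em_{\beta-1}^2+C_1\mathbb E\big[V(x_p)-V(x_q)\big]+C\big(\mathbb E\|y-z\|_\beta^2+s_\beta\big).\tag{10}$$

Sum (10) over a finite range of consecutive epochs. The first two terms on the right are absorbed on the left, apart from one bounded initial term. The third telescopes, and $V$ is bounded on $K$. The last is summable by Lemma 5.1, because $a_n\le b_n$ and $\sum a_n^2<\infty$. Therefore
$$\sum_\beta\mathbb Em_\beta^2<\infty,$$
and so $m_\beta\to0$ a.s.

Since $|g_n|$ and $|z_n|$ are at most $Cm_\beta$ throughout epoch $\beta$, both tend to zero a.s. As $x^*\in K$ and $g(x^*)=0$, we have $\lambda|x_n-x^*|\le|g_n|$, so $x_n\to x^*$. Finally, $y_n\to0$ by Lemma 5.1, and $d(\Pi_n,x_n)\to0$ by (5). □

## 6 Conclusions

Under the hypotheses of Theorem 2, the scheme of [8] converges almost surely to the minimizer of the truncated problem. The proof consists of a lower bound for the random projection, two contraction estimates for the fast iterate, and the telescoping inequality (10). It applies for every $1\le k<N$, so the requirement $k\ge C\epsilon^{-2}\log N$ in [8] is not needed for convergence. We have not studied how $k$ affects the rate of convergence, or what happens when the boundary conditions fail.
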